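# How Much Can EM Lose After a Good Seeding in Soft Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Center-based clustering algorithms usually choose seeds and then refine them by iteration. Approximation guarantees are proved for the seeds, on the understanding that refinement can only help. Aggarwal and Krishnan proved such a guarantee for the soft k-means potential. They then proposed EM++, which refines the k-means++ seeds by repeatedly moving each center to the membership-weighted mean of the data.

In this paper, we show that the competitive ratio of EM++ is exponential in $k$. For every fixed softness parameter $0<m<1$, it is at least $2^{\Omega(k)}$, even in constant dimension. It is at most $2^{O(k\log k)}$, whatever the size of the data, the dimension and the number of iterations. We also show that no other seeding restores a polynomial guarantee. There is a set of at most $3k$ points on which every initialization, and hence every fixed point, ends a factor $2^{\Omega(k^{m/2})}$ above the optimum.

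## 1 Introduction

A common way to cluster a multiset $\mathcal X$ of $n$ points in Euclidean space is to represent it by $k$ centers $C=(c_1,\dots,c_k)$. In *hard clustering*, each point is served by its closest center, and the k-means objective is

$$H(C)=\sum_{x\in\mathcal X}\min_i d(x,c_i)^2, \tag{1.1}$$

where $d(x,c)=\|x-c\|$. The standard method picks seeds with k-means++ [2] and then runs Lloyd's algorithm. A Lloyd step never increases $H$, so the $O(\log k)$ guarantee for the seeds also holds for the output.

In *soft clustering*, each point is shared among all the centers. Aggarwal and Krishnan [1] consider, for a parameter $0<m<1$, the memberships and potential

$$u_i(x)=\frac{d(x,c_i)^{-2/m}}{\sum_j d(x,c_j)^{-2/m}},\qquad \Phi(C)=\sum_{x\in\mathcal X}\sum_{i=1}^k u_i(x)\,d(x,c_i)^2. \tag{1.2}$$

They prove that the k-means++ seeds are $O(k^{m/(1-m)}\log k)$-competitive for $\Phi$. The algorithm they implement, EM++, goes on to refine these seeds by repeating the step

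$$c_i\ \longleftarrow\ \frac{\sum_x u_i(x)\,x}{\sum_x u_i(x)}. \tag{1.3}$$

Following them, we call this iteration EM.

The update (1.3) minimizes the potential when the memberships are held fixed, but recomputing the memberships may raise it. The theorem of [1] therefore covers the seeds of EM++ and not its output. We ask how much of the guarantee survives the iteration.

### 1.1 Our Contributions

Our main result determines the competitive ratio of EM++ up to a factor $\log k$ in the exponent. Throughout, $m$ is fixed and hidden constants may depend on it.

1. EM never raises the potential by more than a factor $(7k)^{4k}$, however long it runs (Theorem 4.1). Hence EM++ is $2^{O(k\log k)}$-competitive.
2. An exponential loss does occur. In a dimension depending only on $m$, there are data sets on which EM++ converges with constant probability to $2^{\Omega(k)}$ times the optimum (Theorem 5.1).
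3. A superpolynomial loss can be forced for all seeds at once. On an explicit set of at most $3k$ points, every run of EM reaches $2^{\Omega(k^{m/2})}$ times the optimum and stays at least that high (Theorem 6.1). The $k$ centers are then no better than a single center, up to a constant factor.

For comparison, the seeds themselves are $O(k^m\log k)$-competitive. This bound persists at every iteration if $u_i(x)$ in (1.3) is replaced by Bezdek's weight $u_i(x)^{1+m}$ (Section 3.3). The choice of exponent thus separates a ratio sublinear in $k$ from an exponential one.

Our lower bounds are asymptotic, with very small constants. They do not conflict with the experiments of [1], and they do not affect its streaming algorithms, which do not run EM. We leave open the logarithmic gap between the first two results, and whether the exponent $m/2$ in the third is the best possible.

## 2 Previous Work

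Arthur and Vassilvitskii [2] introduced k-means++ and proved that it is $\Theta(\log k)$-competitive for $H$. The constant has since been sharpened [7, 9]. Aggarwal and Krishnan [1] carried the guarantee over to $\Phi$ and evaluated EM++ experimentally. We know of no earlier upper or lower bound on the quality of its output.

Most of the theory of soft clustering concerns the fuzzy c-means algorithm of Bezdek [3], which is a descent method for a different objective. Liu *et al.* [6] analyze seeding for that objective. Blömer *et al.* [4] give approximation schemes for it when $k$ is fixed. They also observe that a poor initialization can lead Bezdek's algorithm to an arbitrarily poor solution. In our examples, by contrast, the initialization may be good and the iteration does the damage. He [5] treats Lloyd's algorithm, Bezdek's algorithm and maximum-entropy clustering as descent methods for smoothed versions of $H$. The iteration (1.3) is not among these.

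Centers are known to merge in fuzzy c-means. Yu *et al.* [13] study when the mean of the data is a stable position for all the centers. Winkler *et al.* [12] study this collapse in high dimension, and Tiwari and Rathore [10] report it on large data sets. Our lower bounds use the same effect, in which a point loses much of its membership to many distant centers. The new ingredient is that, under (1.3), one collapse can set off a more expensive one.

We borrow two further ideas. Chains of geometrically growing gadgets were used by Vattani [11] to bound the running time of Lloyd's algorithm from below. A gap between the optimal costs with $j-1$ and $j$ centers was used as a separation hypothesis by Ostrovsky *et al.* [8]. Our upper bound needs no such hypothesis, because it finds a gap at a higher cost level.

## 3 Problem Definition and Known Results

### 3.1 Soft k-means problem

Let $\mathrm{OPT}$ be the infimum of $\Phi$ over all choices of $k$ centers. Centers may coincide. A point lying on one or more centers divides its membership equally among them. Put $q=2/m>2$ and

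$$\rho_C(x)=\Big(\sum_{i=1}^k d(x,c_i)^{-q}\Big)^{-1/q},\qquad J(C)=\sum_{x\in\mathcal X}\rho_C(x)^2,$$

with $\rho_C(x)=0$ if $x$ lies on a center. We drop the subscript when $C$ is clear. Then

$$u_i(x)=\Big(\frac{\rho(x)}{d(x,c_i)}\Big)^q\ \text{ for }x\ne c_i,\qquad k^{-1/q}\min_i d(x,c_i)\le\rho(x)\le\min_i d(x,c_i). \tag{3.1}$$

The next lemma sharpens the comparison between $\Phi$ and $H$ in [1]. The comparison between $J$ and $H$ appears in [4].

**Lemma 3.1.** *For all $x$ and $i$, we have $u_i(x)d(x,c_i)^2\le\rho(x)^2$. Moreover, $J(C)\le H(C)\le\Phi(C)\le k^mJ(C)$.*

*Proof.* By (3.1), $u_i(x)d(x,c_i)^2=\rho(x)^2u_i(x)^{1-m}$, which gives the first claim. Concavity gives $\sum_iu_i(x)^{1-m}\le k^m$, so $\Phi\le k^mJ$. Finally, $J\le H$ by (3.1), and $H\le\Phi$ since a minimum is at most an average. □

### 3.2 EM and EM++ algorithms

We write $T(C)$ for the result of applying (1.3) to all the centers at once. A center with total membership zero stays where it is. A run of EM is a sequence $C^{t+1}=T(C^t)$. Centers that coincide at some time coincide at all later times.

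EM++ takes $C^0$ from k-means++. The first seed is a uniformly random data point. Each further seed is a data point drawn with probability proportional to its squared distance from the earlier seeds.

**Theorem 3.2** ([2]). *The k-means++ seeds satisfy $\mathbb E\,H(C^0)\le 8(\ln k+2)\min_C H(C)$.*

Since $\min_CH(C)\le\mathrm{OPT}$, Lemma 3.1 gives $\mathbb E\,\Phi(C^0)\le 8k^m(\ln k+2)\,\mathrm{OPT}$.

### 3.3 Fuzzy c-means algorithm

The function $J$ is Bezdek's objective with fuzzifier $1+m$. His algorithm uses the weights $u_i(x)^{1+m}$ in (1.3), and it never increases $J$ [3]. By Lemma 3.1, each of its iterates $C$ satisfies

$$\Phi(C)\le k^mJ(C)\le k^mJ(C^0)\le k^mH(C^0).$$

It therefore keeps the $O(k^m\log k)$ guarantee of the seeds.

## 4 EM++ as an approximation for soft k-means

A single EM step satisfies $H(T(C))\le\Phi(C)\le k^mH(C)$, but iterating this inequality gives a bound that grows with time. In this section, we bound the loss in terms of $k$ alone.

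**Theorem 4.1.** *For every data set, every $C^0$ and every $t\ge0$,*

$$\Phi(C^t)\le(7k)^{4k}H(C^0)\le(7k)^{4k}\Phi(C^0).$$

Let $H_j$ be the optimal hard cost with $j$ centers, and let $H_0=\infty$. Put $K=2048k^4+1$. We first show that a gap of factor $K$ in this sequence is a barrier that EM cannot cross.

**Lemma 4.2.** *Let $1\le j\le k$ and $\Lambda>0$ satisfy $H_j\le\Lambda$ and $H_{j-1}\ge K\Lambda$. If $H(C)\le4k\Lambda$, then $H(T(C))\le4k\Lambda$.*

*Proof.* Take an optimal hard clustering with $j$ centers. Its clusters are nonempty, since $H_{j-1}>H_j$. For each of its centers $a$, let $\mathcal X_a$ be the cluster, $n_a$ its size and $h_a$ its cost. Let $\Delta_a$ be the distance from $a$ to the nearest other center of this clustering, with $\Delta_a=\infty$ if $j=1$.

The point $a$ is the centroid of $\mathcal X_a$. Reassigning $\mathcal X_a$ to the nearest other center therefore adds exactly $n_a\Delta_a^2$ to the cost, and

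$$n_a\Delta_a^2\ge H_{j-1}-H_j\ge2048k^4\Lambda. \tag{4.1}$$

Fix $a$, and choose $i$ such that $w=\sum_{x\in\mathcal X_a}u_i(x)\ge n_a/k$. By Lemma 3.1,

$$\sum_{x\in\mathcal X}u_i(x)d(x,c_i)^2\le H(C)\le4k\Lambda. \tag{4.2}$$

Sum the inequality $d(a,c_i)^2\le2d(x,c_i)^2+2d(x,a)^2$ over $\mathcal X_a$ with weights $u_i(x)$. This gives $w\,d(a,c_i)^2\le10k\Lambda$, so $d(a,c_i)\le\Delta_a/4$ by (4.1).

A point $x\notin\mathcal X_a$ has $d(x,a)\ge\Delta_a/2$, and hence $d(x,a)\le2d(x,c_i)$. It follows that $d(x,a)\le 2d(x,a)^2/\Delta_a\le8d(x,c_i)^2/\Delta_a$. Using (4.2) outside the cluster and Cauchy–Schwarz inside it, we get

$$\sum_{x\notin\mathcal X_a}u_i(x)d(x,a)\le\frac{32k\Lambda}{\Delta_a},\qquad\sum_{x\in\mathcal X_a}u_i(x)d(x,a)\le\sqrt{wh_a}.$$

The total membership of $c_i$ is at least $w$. Its new position $c_i'$ thus satisfies

$$n_a\,d(a,c_i')^2\le n_a\Big(\sqrt{\frac{h_a}{w}}+\frac{32k\Lambda}{w\Delta_a}\Big)^2\stackrel{(1)}{\le}2kh_a+\frac{2048k^4\Lambda^2}{n_a\Delta_a^2}\stackrel{(2)}{\le}2kh_a+\Lambda,$$

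where (1) uses $w\ge n_a/k$ and (2) uses (4.1). Serving $\mathcal X_a$ from $c_i'$ costs $h_a+n_ad(a,c_i')^2$. Summing over $a$ gives $H(T(C))\le(1+2k)\Lambda+k\Lambda\le4k\Lambda$. □

*Proof of Theorem 4.1.* Let $h=H(C^0)$. If $h=0$, no center moves. Otherwise, let $j\ge1$ be the least index with $H_j\le K^{k-j}h$. It exists because $j=k$ qualifies. By minimality, Lemma 4.2 applies with $\Lambda=K^{k-j}h$. Since $h\le4k\Lambda$, induction gives $H(C^t)\le4kK^{k-1}h$ for all $t$. By Lemma 3.1,

$$\Phi(C^t)\le4k^2K^{k-1}h\le K^kh\le(7k)^{4k}h.\qquad\square$$

Together with Theorem 3.2, this gives a guarantee that holds under any stopping rule.

**Corollary 1.** *EM++ satisfies $\mathbb E\sup_t\Phi(C^t)\le8(\ln k+2)(7k)^{4k}\,\mathrm{OPT}$.*

## 5 Exponential lower bound for EM++

We now show that the dependence on $k$ in Corollary 1 must be exponential.

**Theorem 5.1.** *For every $0<m<1$, there are a dimension $D$ and a constant $p>0$ with the following property. For every large $k$, there is a data set in $\mathbb R^D$ on which, with probability at least $p$, EM++ converges to centers of potential $2^{\Omega(k)}\,\mathrm{OPT}$.*

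The data form a chain of layers, each $g$ times heavier than the one before. Once the points of a layer have lost their centers, they pull the centers of the next layer aside by about $1/g$. That is enough for the next layer to do the same. Each displaced center lands on a very heavy point, which holds it and keeps it from interfering further along the chain. We use Brouwer's theorem to put these heavy points in the right places.

### 5.1 The data set

Let $\beta=8(4^q+1)$ and $\alpha=1/(88\cdot4^q)$. For an integer $g$, put $N=\lceil g^{q+1/2}\rceil$ and $\sigma=\alpha/(2g)$. Since $q<q+\frac12<2q-1$, we can fix $g$, depending only on $m$, so that

$$g\ge2\beta/\alpha,\qquad2\sigma^{-q}\le2^qN,\qquad11(2\beta)^qN\le g^{2q-1}. \tag{5.1}$$

In particular, $\beta/g\le1/8$. Let $L=\lfloor k/(2N)\rfloor\ge1$.

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For $j\ge0$, *layer $j$* consists of the $N$ *sites* $a_{j,i}=je_0+e_i$, where $1\le i\le N$. For $a=a_{j,i}$ with $1\le j\le L$, define the nonempty compact convex set

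$$Q_a=\{s:\ \|s-a\|\le\beta/g,\ \ \langle a-s,e_i\rangle\ge\alpha/g\}.$$

Let $Q=\prod_aQ_a$. Given $\mathbf s=(s_a)\in Q$ and an integer $M$, the data set has two kinds of points.

- *Light points.* There are $g^j$ copies of every site of layer $j$, for $0\le j\le L$.
- *Traps.* A trap consists of $M$ copies of one point. Every site $a$ of layers $1,\dots,L$ has a trap at $s_a$. A further $k-2NL<2N$ traps lie on distinct sites of layers $L+1$ and $L+2$, with layer $L+1$ filled first.

We take $M$ sufficiently large in terms of $k$ and $m$, and put $\epsilon=M^{-1/2}$. In particular, $\epsilon\le\sigma/2$ and $M\ge\max(2N,g^{L+2})$. In Section 5.2, $O(\cdot)$ refers to $M\to\infty$ with $k$ and $m$ fixed, and is uniform in $\mathbf s$.

Outside layer $0$, the data occupy exactly $k$ locations. Let $C^0$ have one center at each of them. We call a center a *guard* if it starts on a trap, and a *runner* if it starts on a light point.

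### 5.2 The run of EM

For $0\le t\le L$, we say that the centers are at *stage $t$* if the following conditions hold.

1. Every guard is within $\epsilon$ of its trap.
2. Every runner of layers $1,\dots,t$ coincides with the guard of its site.
3. Every runner of a layer $j>t$ is within $\beta g^{t-j-1}$ of its site. We call these runners *free*.

The configuration $C^0$ is at stage $0$.

**Lemma 5.2.** *Let $\mathbf s\in Q$, and let the centers be at stage $t$. After one EM step:*

*(a) every guard is within $\epsilon$ of its trap;*

*(b) every runner of a layer $j>t$ is within $\frac12\beta g^{t-j}$ of its site;*

*(c) if $t<L$, the runner of $a=a_{t+1,i}$ is at a point $c'$ with $\langle a-c',e_i\rangle\ge2\alpha/g$.*

*Proof.* We begin with some distances at stage $t$. Distinct sites are at least $1$ apart. Each site has at most two centers, and they lie within $1/4$ of it. A site with light points is at least $\sigma$ from every center except its own free runner, if it has one. A trap is at least $\sigma$ from every center that does not coincide with its guard. For the free runner of the same site, this last claim uses $\alpha/g-\beta/g^2\ge\sigma$.

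For any site $a$, the sum of $d(a,a')^{-q}$ over the other sites $a'$ is at most $N(1+2\sum_{h\ge1}h^{-2})\le5N$. A center of $a'$ is at least $d(a,a')/2$ from $a$. Hence, if $a$ has light points, (5.1) gives

$$\sum_{c}d(a,c)^{-q}\le2\sigma^{-q}+10\cdot2^qN\le11\cdot2^qN, \tag{5.2}$$

where the sum runs over all centers except a free runner of $a$.

Every trap has $\rho\le\epsilon$. So the total membership that a center receives from traps at distance at least $\sigma$ is at most

$$kM(\epsilon/\sigma)^q=O(M^{1-q/2}), \tag{5.3}$$

which tends to zero because $q>2$. We will also use that, for any point $b$, the new position $c'$ of a center $c$ satisfies

$$d(b,c')\le\frac{\sum_xu_c(x)\,d(x,b)}{\sum_xu_c(x)}. \tag{5.4}$$

(a) Let $c$ be a guard, and take $b$ to be its trap. The trap has membership at least $1/(2+k(\epsilon/\sigma)^q)\ge1/3$ in $c$. So the denominator of (5.4) is at least $M/3$. The numerator is $O(1)$, by (5.3) and because the number of light points does not depend on $M$. Thus $d(b,c')=O(1/M)$, which is at most $\epsilon$ for large $M$.

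(b) Let $c$ be the free runner of a site $a$ of layer $j$, and take $b=a$. Since $d(a,c)\le\beta g^{-2}$, (5.2) and (5.1) give

$$u_c(a)\ge\big(1+11(2\beta)^qNg^{-2q}\big)^{-1}\ge\tfrac12.$$

So the denominator of (5.4) is at least $g^j/2$.

A light point $x\ne a$ has $d(x,c)\ge d(x,a)/2$ and $d(x,a)\ge1$. Therefore $u_c(x)d(x,a)\le2^q\rho(x)^q$. We split the numerator into three parts.

- A light point of a layer $l\le t$ has $N$ guards within distance $2$, namely those of layer $\max(l,1)$. So $\rho(x)^q\le2^q/N$, and these layers contribute at most $4^q\sum_{l\le t}g^l\le2\cdot4^qg^t$.
- A light point of layer $t+h$, with $h\ge1$, has $\rho(x)\le\beta g^{-h-1}$. By (5.1), these layers contribute at most
$$(2\beta)^qNg^t\sum_{h\ge1}g^{h-q(h+1)}\le2(2\beta)^qNg^{1-2q}g^t\le g^t.$$
- For large $M$, (5.3) shows that the traps contribute at most $1$ to the numerator, and also to the denominator.

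The numerator is thus at most $(2\cdot4^q+2)g^t=\beta g^t/4$, which proves (b).

(c) Now let $j=t+1$. Light points other than $a$ contribute no more to the denominator of (5.4) than to the numerator. So the total membership of $c$ is at most $g^{t+1}+\beta g^t/4\le2g^{t+1}$.

Every data point $x$ satisfies $\langle a-x,e_i\rangle\ge0$. For traps, this follows from the definition of $Q$. The inner product equals $1$ for the $(N-1)g^t$ light points at the sites $a_{t,i'}$ with $i'\ne i$. These sites have no free runner and lie within distance $2$ of $c$. By (5.2), each has membership at least $1/(11\cdot4^qN)$ in $c$. Hence

$$\langle a-c',e_i\rangle\ge\frac{(N-1)g^t}{11\cdot4^qN}\cdot\frac1{2g^{t+1}}\ge\frac1{44\cdot4^qg}=\frac{2\alpha}g.\qquad\square$$

**Lemma 5.3.** *There is an $\mathbf s\in Q$ for which EM, started from $C^0$, is at stage $L$ at all times $t\ge L$, and converges.*

*Proof.* Consider an auxiliary process with $L$ rounds. Round $j$ performs an EM step and then moves every runner of layer $j$ onto the guard of its site. By Lemma 5.2(a) and (b), and since coincident centers stay together, the centers are at stage $j$ after round $j$. This holds for every $\mathbf s\in Q$.

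For a site $a$ of layer $j$, let $y_a(\mathbf s)$ and $z_a(\mathbf s)$ be the positions of its runner and its guard in round $j$, after the EM step and before the extra move. Define

$$F_a(\mathbf s)=y_a(\mathbf s)+s_a-z_a(\mathbf s).$$

By Lemma 5.2(a), $\|F_a(\mathbf s)-y_a(\mathbf s)\|\le\epsilon\le\alpha/(4g)$. Parts (b) and (c) then give $F_a(\mathbf s)\in Q_a$.

The map $F:Q\to Q$ is continuous. Indeed, the total memberships in (1.3) are positive throughout the process. A membership can be discontinuous only where a data point meets two centers that vary independently. Here a light point can meet only its own free runner. A trap can meet only its guard, together with a runner that coincides with that guard for every $\mathbf s$.

By Brouwer's theorem, $F$ has a fixed point $\mathbf s$. At this point $y_a=z_a$ for all $a$, so the extra moves do nothing and the auxiliary process is EM itself. Thus EM reaches stage $L$ at time $L$, and it stays there by Lemma 5.2(a).

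It remains to prove convergence. The configurations at stage $L$ form a product of closed $\epsilon$-balls, one for each trap, and $T$ maps this product into itself. The guard $c$ of a trap $s$ moves to $s+V/W$, where

$$V=\sum_xu_c(x)(x-s)=O(1),\qquad W=\sum_xu_c(x)\ge M/3.$$

Light points are now at least $\sigma$ from all centers, so their memberships are $O(1)$-Lipschitz in the configuration.

Consider next a trap $s'$ at distance $\delta\le\epsilon$ from its $\nu\in\{1,2\}$ coincident centers. Let $B$ be the sum of $d(s',\cdot)^{-q}$ over the other centers, which are all at least $\sigma$ away. The membership of $s'$ in $c$ is $1/(\nu+\delta^qB)$ if $c$ is its guard, and $\delta^qd(s',c)^{-q}/(\nu+\delta^qB)$ otherwise. Both are $O(\epsilon^{q-1})$-Lipschitz.

So $V$ and $W$ have Lipschitz constants $O(1+M\epsilon^{q-1})=O(M^{1/2})$, and $V/W$ has Lipschitz constant $O(M^{-1/2})$. For large $M$, the map $T$ is a contraction on this product, and the run converges. □

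### 5.3 The seeding

**Lemma 5.4.** *The k-means++ seeding returns $C^0$, up to order, with probability at least a constant $p>0$ that depends only on $m$.*

*Proof.* The seeding never picks a location twice. So it returns $C^0$ unless it picks a point of layer $0$, which we call a failure. The first pick fails with probability at most $N/M\le1/2$.

Consider a later pick, with no failure so far, at which $\ell\ge1$ locations of $C^0$ are still unpicked. A layer has at most $2N$ locations, so some unpicked location lies in a layer of index at least $\ell/(2N)$. Its multiplicity is at least $g^{\ell/(2N)}$, and it is at least $\sigma$ from all the seeds.

Every layer of positive index below the lowest seed contains an unpicked location. So some seed lies in a layer of index at most $\ell+1$, and the $N$ points of layer $0$ are within $\ell+3$ of it. The odds of failure at this pick are therefore at most

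$$b_\ell=N(\ell+3)^2\sigma^{-2}g^{-\ell/(2N)}.$$

The seeding succeeds with probability at least $\frac12\prod_{\ell\ge1}(1+b_\ell)^{-1}$. This number is independent of $k$, and it is positive because $\sum_\ell b_\ell<\infty$. □

*Proof of Theorem 5.1.* Take $D=N+1$ and the data set of Lemma 5.3. Only layer $0$ contributes to $H(C^0)$, so $\mathrm{OPT}\le k^mH(C^0)\le k^mN$.

By Lemmas 5.3 and 5.4, with probability at least $p$, EM++ converges to a configuration at stage $L$. There, the $Ng^L$ light points of layer $L$ are at least $\sigma$ from every center. The ratio to $\mathrm{OPT}$ is at least $\sigma^2g^L/k^m$. Since $\sigma$, $g$ and $N$ are constants and $L=\lfloor k/(2N)\rfloor$, this is $2^{\Omega(k)}$. □

## 6 EM from arbitrary initial centers

The data set of the previous section is finely tuned, has exponentially many repeated points, and targets one initialization. The following example has none of these features, at the price of a smaller exponent.

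**Theorem 6.1.** *For every $0<m<1$ and every large $k$, there is a set $\mathcal X$ of at most $3k$ distinct points and a time $L=O(k^{m/2})$ with the following property. Let $S=\sum_{x\in\mathcal X}\|x\|^2$ be the cost of a single center at the origin. Then $\mathrm{OPT}\le2^{-\Omega(k^{m/2})}S$, but for every $C^0$ and every $t\ge L$,*

$$\Phi(C^t)\ge4^{-q}S.$$

Let $N$ be the least even integer with $N\ge6\cdot16^qk^{1-1/q}$. Assume that $k$ is large enough that $N<k$, and put $L=\lceil2k/N\rceil$. The data consist of $n=NL$ pairwise orthogonal vectors, so $2k\le n\le3k$. For $1\le j\le L$, *layer $j$* contains $N$ of them, each of length $2^j$.

Call a point $x$ *exposed* for $C$ if $\rho_C(x)\ge\frac12k^{-1/q}\|x\|$. Call a layer exposed if at least $N/2$ of its points are exposed.

**Lemma 6.2.** *For every $C$, some layer is exposed.*

*Proof.* By (3.1), an unexposed point $x$ has a center in the open ball of radius $\|x\|/2$ around it. These balls are disjoint, because the points are orthogonal. So at most $k\le n/2$ points are unexposed. □

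An exposed point has positive membership in every center. In particular, after one step, all the centers lie in the convex hull of the data. The next lemma shows that exposure persists and spreads outward.

**Lemma 6.3.** *If layer $j$ is exposed for $C$, and $l\in\{j,j+1\}$ is at most $L$, then layer $l$ is exposed for $T(C)$.*

*Proof.* Put $R=2^l$. Sort layer $l$ by $\rho_C$, and let $a$ be any point in its lower half. We show that $a$ is exposed for $T(C)$. Let

$$v_i=\sum_{x\ne a}u_i(x)>0,\qquad z_i=u_i(a)/v_i.$$

All other data points are orthogonal to $a$. So the new center $c_i'$ has coordinate $Rz_i/(1+z_i)$ along $a$, and $d(a,c_i')\ge R/(1+z_i)$. By Minkowski's inequality,

$$\frac R{\rho_{T(C)}(a)}\le\Big(\sum_i(1+z_i)^q\Big)^{1/q}\le k^{1/q}+\|z\|_q. \tag{6.1}$$

It suffices to prove that $\|z\|_q\le k^{1/q}$.

First consider the centers with $\|c_i\|\le3R$. An exposed point $b$ of layer $j$ has $d(b,c_i)\le4R\le8\|b\|$, so $u_i(b)\ge16^{-q}/k$. There are at least $N/2-1\ge N/3$ such points other than $a$. Hence $v_i\ge2k^{-1/q}$. Since $\sum_iu_i(a)=1$, these entries of $z$ have sum, and so $\ell_q$ norm, at most $k^{1/q}/2$.

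Next consider the centers with $\|c_i\|>3R$. Each of the $N/2$ points $b$ in the upper half of layer $l$ satisfies $\rho(b)\ge\rho(a)$ and

$$d(b,c_i)\le\|c_i\|+R\le2(\|c_i\|-R)\le2d(a,c_i).$$

Thus $u_i(b)\ge2^{-q}u_i(a)$, and $z_i\le2^{q+1}/N\le1/2$. These entries also have $\ell_q$ norm at most $k^{1/q}/2$. Adding the two parts gives $\|z\|_q\le k^{1/q}$. □

*Proof of Theorem 6.1.* Let $t\ge L$. By Lemmas 6.2 and 6.3, layer $L$ is exposed for $C^t$. All the centers have norm at most $2^L$. An exposed point $a$ of layer $L$ therefore contributes

$$\sum_iu_i(a)d(a,c_i)^2=\rho(a)^q\sum_id(a,c_i)^{2-q}\ge\frac{\|a\|^q}{2^qk}\cdot k\,(2\|a\|)^{2-q}=4^{1-q}4^L.$$

There are at least $N/2$ such points, and $S\le\frac43N4^L$. Hence $\Phi(C^t)\ge4^{-q}S$.

To bound the optimum, let $f=\lfloor(k-1)/N\rfloor$. Put a center on every point of the top $f$ layers, and put the remaining centers at the origin. The hard cost is at most $N\sum_{j=1}^{L-f}4^j\le4^{-f}S$. By Lemma 3.1, $\mathrm{OPT}\le k^m4^{-f}S$. Since $1/q=m/2$, both $f$ and $L$ are $\Theta(k^{m/2})$. □

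Starting EM at a fixed point gives the following consequence.

**Corollary 2.** *On the data set of Theorem 6.1, every fixed point of EM has potential $2^{\Omega(k^{m/2})}\,\mathrm{OPT}$. In particular, no seeding rule, whatever its running time, makes EM run to convergence $\mathrm{poly}(k)$-competitive.*
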